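# HOW CLOSE ARE PRINCIPAL COMPONENTS TO FACTORS? ESTIMATING THE NOISE TO SIGNAL RATIO UNDER SPARSE DISTURBANCE CORRELATION OF UNKNOWN PATTERN

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Heaton, C. and V. Solo (2006) showed that the distance between principal components and factors is governed by a noise to signal ratio, but in general could estimate only a lower bound for it. This paper determines when the ratio and the distance can be learned from T observations on N variables, if the number of factors is known and each disturbance is correlated with at most M others in an unknown pattern. For loadings in general position, the identification threshold is M = N/4, up to an additive constant depending on the number of factors. For serially independent Gaussian data with pervasive factors and disturbance eigenvalues at most κ, the minimax error in estimating the mean squared error of the principal components has exact order $N^{-1}\min\{\kappa,M/\sqrt{T\log N}\}$. This holds when $T\ge\log^5N$ and $\kappa N^\gamma\le M\le N/\log^2N$ for a fixed $\gamma>0$. The same rate holds for the noise to signal ratio to within a factor $\log N$, and exactly if $M\ge\kappa N^{1/2+\gamma}$. The optimal estimator takes its information from the uncorrelated pairs of disturbances.

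## 1. Introduction

The subject of this paper is the factor model

(1) $x_t=Bf_t+n_t$

(2) $y_t=\beta'f_t+v_t$

for $t=1,\dots,T$. Here $x_t$ holds N observed variables, $f_t$ holds k unobserved factors, and $y_t$ is a variable to be predicted. The terms $f_t$, $n_t$ and $v_t$ have mean zero and are mutually uncorrelated, with $E(f_tf_t')=I_k$, $E(n_tn_t')=\Psi$ and $E(v_t^2)=\sigma_v^2$.

The covariance matrix $\Omega=BB'+\Psi$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $\Lambda_1$ and $Q_1$ hold its first k eigenvalues and eigenvectors, the population principal components are $s_t=\Lambda_1^{-1/2}Q_1'x_t$. Writing $\sigma^2$ for the largest eigenvalue of Ψ, we study

$$\rho=\frac{\sigma^2}{\lambda_k}\qquad\text{and}\qquad \mathcal E=\min_H E\|f_t-Hs_t\|^2=\operatorname{tr}(\Lambda_1^{-1}Q_1'\Psi Q_1)\le k\rho .$$

The first quantity is the noise to signal ratio. The second is the mean squared error of the principal components as estimates of the factors.

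The theory of Chamberlain, G. and M. Rothschild (1983) and Stock, J. H. and M. W. Watson (2002) makes this error vanish as N grows. Boivin, J. and S. Ng (2006) found, however, that larger panels need not give better estimates. Heaton, C. and V. Solo (2006) explained this by letting $\sigma^2$ grow almost as fast as N and showing that accuracy depends on ρ rather than on N. Their paper ends at an obstacle. Outside special cases such as diagonal Ψ they had no estimator of ρ, and could offer only the bound $\lambda_{k+1}/\lambda_k\le\rho$. Such a bound can show that a panel is inadequate, but never that it is adequate.

The same obstacle arises for standard errors, since the asymptotic covariance of the factor estimates in Bai, J. (2003) involves $B'\Psi B$. Bai, J. and S. Ng (2006) estimate this matrix from the residuals of a small subset of the variables. Later work assumes that Ψ is sparse and thresholds the residual covariances. With at most M non-zero entries per row and bounded absolute row sums, Fan, J., Y. Liao and M. Mincheva (2013) obtain a spectral norm error of order

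(3) $M\sqrt{(\log N)/T}+M/\sqrt N$.

Gonçalves, S. and B. Perron (2020) and Fresoli, D., P. Poncela and E. Ruiz (2024) base inference on thresholding, and Fan, J., Y. Yan and Y. Zheng (2024) carry it over to weak factors. All of these methods must locate the correlated pairs. We know of no earlier result that says how well the accuracy of principal components can be estimated by an arbitrary method.

This paper supplies such a result. We first find the identification threshold for loadings in general position. We then remove the second term of (3), so that M and $\sigma^2$ may be as large as a small fixed fraction of N.

The main result, Theorem 4, is for serially independent Gaussian data in the range given in the abstract. It shows that for estimating $N\mathcal E$ the first term of (3) is not optimal either: the logarithm belongs in the denominator. No method improves on that rate. In particular, with disturbance eigenvalues bounded above and below, the mean squared error can be estimated with vanishing relative error exactly when $M=o(\sqrt{T\log N})$.

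A final theorem treats Equation 2 with no upper limit on T relative to N. Section 3 considers what the results mean for applied work.

## 2. Theory

The argument has five parts. The first concerns identification. The second gives a preliminary estimator under weak distributional conditions, and the third corrects it for correlations that are too small to detect. The fourth shows that the corrected estimator is optimal. The fifth deals with regression on estimated factors.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry is $\|\cdot\|_{\max}$ and the largest absolute row sum is $\|\cdot\|_\infty$.

### 2.1 Identification of the Noise to Signal Ratio

The observable eigenvalue ratio can be far below ρ. Let $k=1$ and let B be a vector of ones. Let $\Psi=I+A/(4\sqrt D)$, where A is the adjacency matrix of a D-regular graph whose eigenvalues, apart from the largest, lie in $[-2\sqrt D,2\sqrt D]$. Such graphs were constructed by Lubotzky, A., R. Phillips and P. Sarnak (1988). Then $\sigma^2=1+\sqrt D/4$ and $\lambda_2\le3/2$, so
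$$\mathcal E=\rho\ge\frac{\sqrt D}{6}\cdot\frac{\lambda_2}{\lambda_1}.$$

Bounds on the eigenvalues or row sums of Ψ do not identify these quantities. Replacing $(B,\Psi)$ by $(\sqrt{1-t}\,B,\ \Psi+tBB')$ leaves Ω unchanged. With bounded loadings and t of order $1/N$, it preserves bounded row sums, yet it raises $\mathcal E$ by $t(k-\mathcal E)$. Some restriction of another kind is needed.

Call a matrix *M-sparse* if each row has at most M non-zero entries. Their positions and sizes are unrestricted.

**Theorem 1**

Suppose that every k rows of B are linearly independent.

(a) Let $BB'+\Psi=\bar B\bar B'+\bar\Psi$, where $\bar B$ is any N×k matrix and Ψ and $\bar\Psi$ are M-sparse. If $M\le N/4-k4^k$, then $\Psi=\bar\Psi$. Hence ρ and $\mathcal E$ are identified.

(b) If N is a multiple of four and $M=N/4+1$, then there exist $\bar B$ and positive definite M-sparse matrices Ψ and $\bar\Psi$ that satisfy the same equation but give different values of ρ.

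Proofs: See Appendix.

Anderson, T. W. and H. Rubin (1956) treat diagonal Ψ. For an unknown pattern, the conditions of Chandrasekaran, V., S. Sanghavi, P. A. Parrilo and A. S. Willsky (2011) and Hsu, D., S. M. Kakade and T. Zhang (2011) allow at most a fraction of N that shrinks with k and with the coherence of B. The fraction in Theorem 1 depends on neither. Related minimum degree conditions for completing generic low-rank matrices are studied by Jackson, B., T. Jordán and S. Tanigawa (2016).

### 2.2 Estimation by Iterated Thresholding

The integer k and a constant $d>0$ are fixed and known. Let $\tau_0=(T\log N)^{-1/2}$ with $N\ge3$.

**Assumptions**

1. $\Omega_{ii}\le1$ for all i, and the eigenvalues of $B'B$ are at least $dN$.
2. $\sum_j\min(1,|\Psi_{ij}|/\tau_0)\le M$ for all i.
3. $\sigma^2\le\kappa$, where $1\le\kappa\le M$.
4. The vectors $(f_t',n_t',v_t)'$ are Gaussian and independent over t.

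Assumption 2 holds if Ψ is M-sparse. It also covers correlations that decay in an unknown ordering: if $\sum_j|\Psi_{ij}|^q\le m_q$ for some $0<q<1$, it holds with $M=m_q(T\log N)^{q/2}$. Assumptions 1 and 2 imply $\sigma^2\le\|\Psi\|_\infty\le M$, so Assumption 3 is no restriction when $\kappa=M$.

Let $S=T^{-1}\sum_tx_tx_t'$ have eigenvalues $\hat\lambda_j$, and let W hold its first k orthonormal eigenvectors. For an N×k matrix A and a symmetric N×N matrix K, define
$$G(A)=A(W'A)^{-1}A',\qquad \mathcal N(K)=G(KW).$$
When $W'B$ is invertible, $\mathcal N(BB')=BB'$ exactly, even if W is a poor estimate of the loading space.

Choose a tolerance ε and put $\Psi_0=0$. Obtain $\Psi_{r+1}$ by applying $z\mapsto\operatorname{sign}(z)(|z|-t_r)_+$ to every entry of $S-\mathcal N(S-\Psi_r)$, where
$$t_r=C_1(2\varepsilon+c_12^{-r}).$$
The constants $c_1$ and $C_1$ depend only on k and d and are fixed in the Appendix. Let $\hat\Psi=\Psi_{r+1}$ for $r=\lceil\log_2(1/\varepsilon)\rceil$, and set
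$$\hat\rho=\lambda_{\max}(\hat\Psi)/\hat\lambda_k,\qquad \hat{\mathcal E}=\operatorname{tr}\{(W'SW)^{-1}W'\hat\Psi W\}.$$

**Theorem 2**

Suppose that Assumptions 1 and 2 hold, $M\le c_1N$ and $\tau_0\le\varepsilon\le c_1$. Whenever $\|S-\Omega\|_{\max}\le\varepsilon$,
$$\|\hat\Psi-\Psi\|_\infty+N|\hat\rho-\rho|+N|\hat{\mathcal E}-\mathcal E|\le CM\varepsilon,$$
where C depends only on k and d.

Proof: See Appendix.

The statement is deterministic, so it applies to dependent or non-Gaussian data for which a suitable ε is available. Under Assumption 4 we take $\varepsilon=C_2\sqrt{(\log N)/T}$ with $C_2$ a large absolute constant. In the strongly correlated case, where $\sigma^2$ and M are both of order $N^{1-\alpha}$ with $0<\alpha\le1$, it follows that $\hat\rho/\rho\to1$ in probability as soon as $T/\log N\to\infty$.

The iteration adapts the alternating scheme of Netrapalli, P., U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain (2014). Its main role here is to provide a starting point for the next step.

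### 2.3 Correlations Too Small to Be Detected

Thresholding discards covariances below ε, and M of them in each row can alter $N\mathcal E$ by an amount of order $M\varepsilon$. Their total effect can nevertheless be recovered.

After $x_t$ is regressed on $W'x_t$, with W held fixed, the residual covariance is
$$\Sigma=\Omega-\mathcal N(\Omega)=\Psi-L,\qquad L=\mathcal N(\Omega)-BB'.$$
Since $\Sigma W=0$,

(4) $\Psi W=LW$.

For a pair of uncorrelated disturbances the residual covariance is $-L_{ij}$. Equation 4 therefore allows $W'\Psi W$ to be read from the uncorrelated pairs, which are the great majority. The correlated pairs need not be found. It is enough to limit their influence.

Split the sample into halves of sizes $T_1=\lfloor T/2\rfloor$ and $T_2=T-T_1$, with second moment matrices $S_1$ and $S_2$. Compute W, $\hat\lambda_k$ and $\hat\Psi$ from $S_1$, and put
$$\hat L=\mathcal N(S_1)-\mathcal N(S_1-\hat\Psi),\qquad \hat v_i=[S_1-\mathcal N(S_1)]_{ii}.$$
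With $\nu=T_2-k$, let $R=(T_2/\nu)\{S_2-\mathcal N(S_2)\}$.

Choose a frequency $\omega\ge1$ and put $\tau=1/(\omega\sqrt\nu)$. Define a matrix Z with zero diagonal by

(5) $Z_{ij}=\xi_{ij}\,\tau\sin\{(R_{ij}+\hat L_{ij})/\tau\},\qquad \xi_{ij}=\exp(\omega^2\hat v_i\hat v_j/2)$.

For an uncorrelated pair, $Z_{ij}$ is nearly unbiased for $\hat L_{ij}-L_{ij}$. For any other pair its mean is at most of order τ, which is below the sampling error $T^{-1/2}$ when ω is large. Setting $\tilde A=(\hat L-Z)W$, the corrected estimators are
$$\tilde\Theta=W'\tilde A,\qquad \tilde{\mathcal E}=\operatorname{tr}\{(W'S_1W)^{-1}\tilde\Theta\},$$
$$\tilde\Psi=R+G(S_1W)-G(S_1W-\tilde A),\qquad \tilde\rho=\lambda_{\max}(\tilde\Psi)/\hat\lambda_k .$$

**Theorem 3**

Suppose that Assumptions 1 to 4 hold, $T\ge\log^5N$, $M\le N/\log^2N$ and $1\le\omega^2\le\log N$. Then, uniformly as $N\to\infty$:

(a) $\displaystyle\|\tilde\Theta-W'\Psi W\|+N|\tilde{\mathcal E}-\mathcal E|=O_p\Big(\frac{M}{\omega\sqrt T}+\omega e^{\omega^2/2}\sqrt{\frac{\kappa M}{T}}\Big)$.

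(b) If also $T\ge N$, then $\displaystyle\|\tilde\Psi-\Psi\|+N|\tilde\rho-\rho|=O_p\Big(\frac{M}{\omega\sqrt T}+\omega e^{\omega^2/2}\kappa\sqrt{\frac NT}\Big)$.

Proofs: See Appendix.

At any date outside the first half of the sample, $W'\Psi W$ is the exact conditional covariance of the factor estimation error $W'x_t-W'Bf_t$. Part (a) thus concerns the standard errors of the estimated factors as well.

Regression on pre-specified weighted averages follows Fan, J. and Y. Liao (2022). The use of trigonometric moments to locate a null value comes from Jin, J. and T. T. Cai (2007). For independent Gaussian scores with one unknown null mean, Kotekal, S. and C. Gao (2024) obtain the sharp rate, including a gain of the square root of a logarithm. The new elements here are the reduction (4) and the analysis of $N^2$ dependent scores whose null values form an unknown matrix.

### 2.4 The Optimal Rate of Convergence

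For a quantity θ, let $r^*(\theta)$ be the infimum of those r for which some estimator lies within r of θ, with probability at least 2/3, under every model satisfying Assumptions 1 to 4. Estimators are functions of $x_1,\dots,x_T$ and may depend on k, d, M and κ. For Ψ, distance is measured in the spectral norm. Put
$$\Delta=\min\Big\{\kappa,\ \frac{M}{\sqrt{T\log N}}\Big\}.$$

**Theorem 4**

Fix k, $0<d\le1/(8k)$ and $0<\gamma<1$. There are positive constants c and C, depending only on these, such that the following hold for all large N whenever $T\ge\log^5N$ and $\kappa N^\gamma\le M\le N/\log^2N$.

(a) $c\Delta\le N\,r^*(\mathcal E)\le C\Delta$.

(b) Both $N\,r^*(\rho)$ and $r^*(\Psi)$ lie between $c\Delta$ and $C\Delta\log N$.

(c) If $M\ge\kappa N^{1/2+\gamma}$, both lie between $c\Delta$ and $C\Delta$.

The lower bounds remain true if Ψ is required to be M-sparse with all eigenvalues at least 1/8.

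Proofs: See Appendix.

When $\Delta<\kappa$, the upper bounds in (a) and (c) are attained by the estimators of Section 2.3 with $\omega^2=(\gamma/2)\log N$. These use neither M nor κ.

**Corollary to Theorem 4**

In the range of Theorem 4, let κ be fixed and consider models in which the eigenvalues of Ψ are at least 1/8. An estimator of $\mathcal E$ whose relative error tends to zero in probability, uniformly over these models, exists if and only if
$$M=o\big(\sqrt{T\log N}\big).$$

This follows from Theorems 3(a) and 4(a), because $\mathcal E$ is of order $1/N$ in all such models. For example, when $T=N^{3/2}$ the bound (3) tends to zero only if $M=o(N^{1/2})$. The true boundary is $N^{3/4}\sqrt{\log N}$.

Theorem 4(c) may be compared with Cai, T. T. and H. H. Zhou (2012). They show that $M\sqrt{(\log N)/T}$ is optimal for a directly observed covariance matrix that is sufficiently sparse. The lower bound here has a different source, namely the confusion of many small disturbance correlations with a slightly stronger factor.

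### 2.5 Regression on Estimated Factors

Errors in the estimated factors attenuate the coefficients of Equation 2. Bai, J. and S. Ng (2006) make this bias negligible by assuming $\sqrt T/N\to0$. Gonçalves, S. and B. Perron (2014, 2020) treat a finite limit of $\sqrt T/N$. Theorem 2 permits a correction that needs no such condition.

Compute W and $\hat\Psi$ from the full sample, as in Section 2.2. Put $g_t=W'x_t/\sqrt N$, $H=W'B/\sqrt N$ and
$$\hat\beta=\Big(\frac1T\sum_tg_tg_t'-\frac1NW'\hat\Psi W\Big)^{-1}\frac1T\sum_tg_ty_t .$$
The matrix H is the usual rotation linking estimated and true factors.

**Theorem 5**

Suppose that Assumptions 1, 2 and 4 hold with β and $\sigma_v^2$ fixed. Let $N\to\infty$, $(\log N)/T\to0$ and $M\sqrt{\log N}/N\to0$. If $\beta^\circ$ is the least squares coefficient of $y_t$ on the true factors, then
$$H'\hat\beta-\beta^\circ=o_p(T^{-1/2}).$$
Consequently $\sqrt T(H'\hat\beta-\beta)$ converges in distribution to $N(0,\sigma_v^2I_k)$.

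Proof: See Appendix.

## 3. Discussion and Conclusions

Heaton, C. and V. Solo (2006) argued that no value of N can be called large without knowledge of the disturbance correlations. Under the assumptions above, the data can supply that knowledge, even when $\sigma^2$ grows almost as fast as N. An analyst can then report an estimate of the error in the principal components rather than a lower bound on ρ.

Two ratios matter. The first is $M/N$, the share of the panel with which one disturbance is correlated. It governs identification, and once it is small the attenuation of regression coefficients can be removed however slowly N grows relative to T. The second is $M/(\kappa\sqrt{T\log N})$, which governs whether the error in the principal components can be measured. Since N enters it only through a logarithm, this task calls mainly for longer series.

The results have limits. Theorems 3 to 5 are proved only for serially independent Gaussian data. For ρ and Ψ, a gap of $\log N$ remains when $M<\kappa N^{1/2+\gamma}$. The estimator of Theorem 2 covers a small fixed fraction of N rather than the whole identified range. The tuning constants were chosen for the proofs and would need calibration before use in small panels.

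## Appendix – Proofs of Theorems

The letters c and C denote positive constants that depend only on k, d and γ. We write $K_j$ for column j of a matrix K. For symmetric K we put $|K|_*=\|K\|_\infty/N$, so that $\|K\|/N\le|K|_*\le\|K\|_{\max}$.

The following standard facts are used.

**(F1)** For T independent Gaussian vectors with variances at most one and $T\ge\log N$, we have $\|S-\Omega\|_{\max}\le C\sqrt{(\log N)/T}$ with probability at least $1-1/N$. Also $\|S-\Omega\|_F=O_p(N/\sqrt T)$. If $N=O(T)$, then $\|S-\Omega\|=O_p(\|\Omega\|\sqrt{N/T})$. See Vershynin, R. (2018).

**(F2)** There is an orthogonal matrix O with $\|W-Q_1O\|\le\sqrt{8k}\,\|S-\Omega\|/(\lambda_k-\lambda_{k+1})$. See Yu, Y., T. Wang and R. J. Samworth (2015).

**(F3)** If Y is Gaussian with covariance V and F is smooth, then $\operatorname{var}F(Y)\le\|V\|\,E\|\nabla F(Y)\|^2$. This is the Gaussian Poincaré inequality.

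**(F4)** Let $\nu R$ be Wishart with ν degrees of freedom and scale Σ, where $\Sigma_{jj}>0$. Put $\Sigma^{(j)}=\Sigma-\Sigma_j\Sigma_j'/\Sigma_{jj}$. Given $R_{jj}$, the vector $R_j$ is Gaussian with mean $\Sigma_jR_{jj}/\Sigma_{jj}$ and covariance $\Sigma^{(j)}R_{jj}/\nu$. The matrix $R-R_jR_j'/R_{jj}$ is independent of $R_j$ and has mean $(1-1/\nu)\Sigma^{(j)}$. These statements follow by regressing each variable on variable j, and hold for singular Σ.

**(F5)** Let $X_l$ be independent, centred, symmetric p×p matrices with $\|X_l\|\le a$ and $\|\sum_lEX_l^2\|\le w$. Then $P(\|\sum_lX_l\|\ge t)\le2p\exp\{-t^2/(2w+2at/3)\}$. See Tropp, J. A. (2012).

**Lemma 1:** Suppose that Assumptions 1 and 2 hold, $\|S-\Omega\|_{\max}\le\varepsilon$ and $\varepsilon+M/N\le d/4$. Then $\hat\lambda_k\ge3dN/4$, $W'BB'W\succeq(dN/2)I$, and every row of W has norm at most $C/\sqrt N$. Moreover
$$\big|\operatorname{tr}\{(W'SW)^{-1}W'\Psi W\}-\mathcal E\big|+\big|\sigma^2/\hat\lambda_k-\rho\big|\le C\sigma^2\|S-\Omega\|/N^2.\tag{A1}$$

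Proof of Lemma 1: We have $\|S-BB'\|\le N\varepsilon+M\le dN/4$, which gives the first two claims. The third follows from $\sum_{j\le k}\hat\lambda_jW_{ij}^2\le S_{ii}\le2$.

Since $\lambda_k-\lambda_{k+1}\ge dN-M$, (F2) gives $\|W-Q_1O\|\le C\|S-\Omega\|/N$. As $\|\Omega\|\le N$, it follows that
$$\|W'SW-O'\Lambda_1O\|\le C\|S-\Omega\|,\qquad \|W'\Psi W-O'Q_1'\Psi Q_1O\|\le C\sigma^2\|S-\Omega\|/N.$$
The inverses of $W'SW$ and $\Lambda_1$ have norm at most $C/N$, and $|\hat\lambda_k-\lambda_k|\le\|S-\Omega\|$. This yields (A1). #

**Lemma 2:** Under the conditions of Lemma 1:

(a) On $\{K:|K-BB'|_*\le d/4\}$, the first and second derivatives of $\mathcal N$ are bounded by C, as maps from $|\cdot|_*$ to $\|\cdot\|_{\max}$.

(b) On $\{A:\|A-BB'W\|\le dN/4\}$, the first and second derivatives of G are bounded in spectral norm by C and $C/N$ respectively.

Proof of Lemma 2: Write $\mathcal N(K)_{ij}=a_i'V^{-1}a_j$ with $a_i=W'K_i/\sqrt N$ and $V=W'KW/N$. These are linear in K, and by Lemma 1 their norms are at most $C|K|_*$. On the stated set $|K|_*\le2$ and $V\succeq(d/4)I$. The product rule gives (a).

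On the set in (b), $\|A\|\le2N$ and $\|(W'A)^{-1}\|\le4/(dN)$. The product rule again gives the claim. #

**Proof of Theorem 1(a):** Let $z_i=(b_i,\bar b_i)\in\mathbb R^{2k}$ join row i of B and row i of $\bar B$. Give $\mathbb R^{2k}$ the non-degenerate symmetric form $\langle(b,\bar b),(a,\bar a)\rangle=b'a-\bar b'\bar a$, so that $\langle z_i,z_j\rangle=\bar\Psi_{ij}-\Psi_{ij}$. Each $z_i$ is orthogonal to at least $N-2M\ge N/2$ of the points, counted by index. Any k of the points are linearly independent.

Count the pairs consisting of a point and a set of k points orthogonal to it. Since $N\ge4k$, some set of k points is orthogonal to at least
$$N\binom{\lceil N/2\rceil}{k}\Big/\binom Nk\ge4^{-k}N$$
points. Hence some k-dimensional subspace V contains $n(V)\ge4^{-k}N$ points.

A point outside $V^\perp$ is orthogonal to at most $k-1$ points of V, because any k of them span V. Counting orthogonal pairs whose first member lies in V gives
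$$n(V)(N-2M)\le n(V)\,n(V^\perp)+(k-1)N.$$
Therefore $n(V^\perp)\ge N-2M-(k-1)4^k\ge N/2+k$. The subspace $V^\perp$ also has dimension k, and the same argument applied to it gives $n(V)\ge N/2+k$.

So V and $V^\perp$ share at least k points, and $V=V^\perp$. Every point is orthogonal to at least $N/2$ points, hence to k points of V, and so lies in $V^\perp=V$. All the products $\langle z_i,z_j\rangle$ therefore vanish. #

**Proof of Theorem 1(b):** Divide the variables into four equal groups. Form $\bar B$ by multiplying the rows of B in groups 1 and 2 by $\sqrt{1+t}$ and dividing the other rows by $\sqrt{1+t}$. Then
$$\bar B\bar B'-BB'=D_1+D_2,$$
where $D_1$ is supported on pairs within a group, and $D_2$ on pairs joining group 1 to group 2 or group 3 to group 4.

Let $D_0$ be diagonal, with entries 2 in group 1 and 1 elsewhere. Put $\Psi=D_0+D_1$ and $\bar\Psi=D_0-D_2$. Both are M-sparse, and the two models have the same Ω. For small $t>0$ both matrices are positive definite.

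If $B_{(1)}$ holds the rows in group 1, then $\lambda_{\max}(\Psi)=2+t\|B_{(1)}\|^2$. Since $D_2$ vanishes within group 1, $\lambda_{\max}(\bar\Psi)=2+O(t^2)$. These differ for small t. #

**Proof of Theorem 2:** Let $C_1$ be one plus the constant in Lemma 2(a), and let $c_1=\min\{d/12,1/(4C_1)\}$. We show by induction that
$$|\Psi_r-\Psi|_*\le\varepsilon+c_12^{-r}.$$
For $r=0$ this follows from $\|\Psi\|_\infty\le M$.

If it holds for r, then $|S-\Psi_r-BB'|_*\le2\varepsilon+c_12^{-r}\le d/4$. Now
$$S-\mathcal N(S-\Psi_r)-\Psi=(S-\Omega)+\mathcal N(BB')-\mathcal N(S-\Psi_r),$$
so by Lemma 2(a) every entry of this matrix is at most $t_r$ in absolute value.

After thresholding, the error in entry $(i,j)$ is at most $\min(|\Psi_{ij}|,2t_r)$. Since $2t_r\ge\tau_0$, Assumption 2 gives $\|\Psi_{r+1}-\Psi\|_\infty\le2Mt_r$. Together with $M/N\le1/(4C_1)$, this completes the induction.

At the last step $t_r\le3C_1\varepsilon$, which proves the bound for $\hat\Psi$. The other two bounds follow from (A1), $\sigma^2\le M$ and $\|S-\Omega\|\le N\varepsilon$. #

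In Lemmas 3 and 4 the conditions of Theorem 3 hold and N is large. We condition on the first half of the sample and assume $\|S_1-\Omega\|_{\max}\le\varepsilon$. By (F1), this event has probability tending to one. Put $\eta=\hat L-L$.

**Lemma 3:** The matrix $\nu R$ is Wishart with ν degrees of freedom and scale Σ. Furthermore
$$\Sigma_{ii}\le1,\quad\|\Sigma\|\le C\kappa,\quad|\hat v_i-\Sigma_{ii}|\le C\varepsilon,\quad\|L\|_{\max}\le CM/N,\quad\|\eta\|_{\max}\le CM\varepsilon/N.$$

Proof of Lemma 3: The matrix $\nu R$ is the residual sum of squares from the Gaussian regression of $x_t$ on the k variables $W'x_t$ in the second half. This gives its distribution, and $\Sigma_{ii}\le\Omega_{ii}\le1$.

Let $\Pi=I-B(W'B)^{-1}W'$. Then $\Pi B=0$, and $\|\Pi\|\le C$ by Lemma 1. Least squares minimises the residual covariance, so $\Sigma\preceq\Pi\Omega\Pi'=\Pi\Psi\Pi'$. Hence $\|\Sigma\|\le C\kappa$.

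The bounds on $\hat v_i$ and L follow from the first derivative bound in Lemma 2(a). Finally,
$$\eta=\{\mathcal N(S_1-\Psi)-\mathcal N(S_1-\hat\Psi)\}+\{\mathcal N(S_1)-\mathcal N(S_1-\Psi)-\mathcal N(\Omega)+\mathcal N(\Omega-\Psi)\}.$$
The entries of the first term are at most $CM\varepsilon/N$ by Theorem 2. The second term is a mixed second difference, so its entries are at most $C|S_1-\Omega|_*|\Psi|_*\le CM\varepsilon/N$. #

**Lemma 4:** $\|EZ-\eta\|_\infty\le CM\tau$.

Proof of Lemma 4: Fix $i\ne j$, and put $\theta=\Sigma_{ij}$, $w=(\Sigma_{ii}\Sigma_{jj})^{1/2}$ and $u=\omega/\sqrt\nu$. The variable $\nu R_{ij}$ is distributed as $\tfrac12(w+\theta)\chi_1-\tfrac12(w-\theta)\chi_2$, where $\chi_1$ and $\chi_2$ are independent chi-squared variables with ν degrees of freedom. Hence
$$E\exp(\mathrm iR_{ij}/\tau)=\{1-\mathrm iu(w+\theta)\}^{-\nu/2}\{1+\mathrm iu(w-\theta)\}^{-\nu/2}.$$
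The modulus of this number is $\exp\{-\omega^2(w^2+\theta^2)/2+O(\omega^4/\nu)\}$. By the mean value theorem its argument is
$$\tfrac\nu2\{\arctan u(w+\theta)-\arctan u(w-\theta)\}=(\theta/\tau)\{1+O(\omega^2/\nu)\}.$$

We have $\theta+\hat L_{ij}=\Psi_{ij}+\eta_{ij}$. Also $\omega^2\varepsilon+\omega^4/\nu\le C/\log N$, because $T\ge\log^5N$. Therefore
$$EZ_{ij}=\exp\{-\omega^2\theta^2/2+O(1/\log N)\}\ \tau\sin\Big(\frac{\Psi_{ij}+\eta_{ij}+O(\omega^2|\theta|/\nu)}{\tau}\Big).$$
Using $|\sin a-\sin b|\le\min(|a-b|,2)$ and $|\sin a-a|\le|a|^3$, we obtain
$$|EZ_{ij}-\eta_{ij}|\le C\Big\{\min(|\Psi_{ij}|,\tau)+\frac{\omega^2|\Sigma_{ij}|}{\nu}+|\eta_{ij}|\Big(\omega^2\Sigma_{ij}^2+\frac1{\log N}+\frac{\eta_{ij}^2}{\tau^2}\Big)\Big\}.\tag{A2}$$

Now sum (A2) over j. The first term gives at most $M\tau$, since $\tau\ge\tau_0$. The second gives at most $CM\omega^2/\nu\le CM\tau$, since $\|\Sigma\|_\infty\le CM$ and $\omega^3\le\sqrt\nu$.

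For the third, $\varepsilon\le C\tau\log N$, so
$$|\eta_{ij}|\le CM\tau(\log N)/N\le C\tau/\log N.$$
Also $\sum_j\Sigma_{ij}^2\le\|\Sigma\|\Sigma_{ii}\le C\kappa\le CN/\log^2N$. The inner bracket in (A2) thus sums to at most $CN/\log N$, and the third term gives at most $CM\tau$. The diagonal contributes $|\eta_{ii}|\le CM\tau$. #

**Lemma 5:** Let $\nu R$ be Wishart with scale Σ, where $\Sigma_{ii}\le1$, $\|\Sigma\|\le C\kappa$ and $1\le\kappa\le N$. Let $(a_{ij})$ and $(l_{ij})$ be fixed symmetric matrices with $a_{ii}=0$, and let
$$F=\sum_{i,j}a_{ij}\,\tau\sin\{(R_{ij}+l_{ij})/\tau\}.$$
Then $\operatorname{var}F\le(C\kappa/\nu)\sum_jq_j$, where
$$q_j\le C\omega^2N(\kappa+\|l_j\|^2)\max_ia_{ij}^2\qquad\text{and}\qquad q_j\le\Big(\sum_i|a_{ij}|\Big)^2.$$

Proof of Lemma 5: Write $R=\nu^{-1}\sum_tY_tY_t'$ with independent $Y_t\sim N(0,\Sigma)$, and put $D_{ij}=a_{ij}\cos\{(R_{ij}+l_{ij})/\tau\}$. The gradient of F with respect to $Y_t$ is $2DY_t/\nu$. So (F3) gives the variance bound with $q_j=E(D_j'RD_j)$. The second bound on $q_j$ follows because every entry of R has expected absolute value at most one.

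For the first bound, let $\bar a=\max_i|a_{ij}|$. If $\Sigma_{jj}=0$, then $D_j$ is constant and $q_j\le N\bar a^2\|\Sigma\|$. Otherwise write
$$D_j'RD_j=g^2/R_{jj}+D_j'(R-R_jR_j'/R_{jj})D_j,\qquad g=D_j'R_j.$$
The vector $D_j$ is a function of $R_j$. By (F4), the last term has mean at most $N\bar a^2\|\Sigma\|$. It remains to bound $E(g^2/R_{jj})$, which we do by conditioning on $R_{jj}$.

Consider first the conditional variance. We have $|\partial g/\partial R_{ij}|\le\bar a(1+|R_{ij}|/\tau)$ and $ER_{ij}^2\le\Sigma_{ij}^2+2/\nu$. So (F3) and (F4) give
$$E\frac{\operatorname{var}(g\mid R_{jj})}{R_{jj}}\le\frac{2\|\Sigma\|\bar a^2}{\nu}\big\{N+\omega^2(\nu\|\Sigma\|+2N)\big\}\le C\omega^2N\kappa\bar a^2.$$

Consider next the conditional mean. If $X\sim N(\mu,x\tau^2)$, Gaussian integration by parts gives
$$E\Big[X\cos\frac{X+l}\tau\Big]=e^{-x/2}\Big\{\mu\cos\frac{\mu+l}\tau-x\tau\sin\frac{\mu+l}\tau\Big\}.$$
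Since $xe^{-x/2}\le\min(1,\sqrt x)$, this is at most $2|\mu|+\sqrt x\,|l|$ in absolute value.

For $X=R_{ij}$ we have $\mu=\Sigma_{ij}R_{jj}/\Sigma_{jj}$ and $x\le\omega^2R_{jj}$. The Cauchy–Schwarz inequality and $\|\Sigma_j\|^2\le\|\Sigma\|\Sigma_{jj}$ then yield
$$E\frac{\{E(g\mid R_{jj})\}^2}{R_{jj}}\le C\bar a^2N\big(\|\Sigma\|+\omega^2\|l_j\|^2\big).$$
Adding the three bounds proves the lemma. #

**Proof of Theorem 3(a):** Condition as in Lemma 3. By (4),
$$\tilde A-\Psi W=(\eta-Z)W,\qquad\tilde\Theta-W'\Psi W=W'(\eta-Z)W.\tag{A3}$$
By Lemma 4, the means of both matrices have norm at most $CM\tau$.

Each entry of $W'ZW$ has the form in Lemma 5, with $l=\hat L$. Since $\xi_{ij}\le Ce^{\omega^2/2}$, Lemma 1 gives $|a_{ij}|\le Ce^{\omega^2/2}/N$. By Lemma 3, $\|\hat L\|_F\le CM$. The variance of the entry is therefore at most
$$\frac{C\kappa}T\,\omega^2e^{\omega^2}\Big(\kappa+\frac{M^2}N\Big)\le C\omega^2e^{\omega^2}\frac{\kappa M}T.$$
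This proves the claim for $\tilde\Theta$. By (A1) and (F1), passing to $N|\tilde{\mathcal E}-\mathcal E|$ adds only $O_p(\kappa/\sqrt T)$. #

**Proof of Theorem 3(b):** Entry $(j,p)$ of ZW has the form in Lemma 5, with $a_{ij}=a_{ji}=\xi_{ij}W_{ip}/2$ for $i\neq j$ and all other coefficients zero. Use the first bound of the lemma for column j and the second for the other columns. The variance of the entry is then at most $C(\kappa/T)\omega^2e^{\omega^2}(\kappa+\|\hat L_j\|^2)$.

The matrix $L=\Psi-\Sigma$ has rank at most 2k and norm at most $C\kappa$. When $T\ge N$, it follows that
$$\|\hat L\|_F^2\le C(\kappa^2+M^2\varepsilon^2)\le CN\kappa.$$
Summing the variances and using (A3) gives
$$\|\tilde A-\Psi W\|=O_p\big(M\tau+\omega e^{\omega^2/2}\kappa\sqrt{N/T}\big).$$

This bound is $o_p(N)$ unless its second term is at least of order N. In either case we first confirm that $S_1W-\tilde A$ lies in the set of Lemma 2(b). By (5), $\|Z\|\le CNe^{\omega^2/2}\tau$, and $e^{\omega^2/2}/\omega\le\sqrt{N/\log N}$ for $1\le\omega^2\le\log N$. As $T\ge N$, we have $\|Z\|=o(N)$. Also $\|\eta\|=o(N)$, so $\|\tilde A-\Psi W\|=o(N)$, as required.

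Now $\Psi=\Sigma+G(\Omega W)-G(\Omega W-\Psi W)$. Splitting the error into a first difference and a mixed second difference, as in Lemma 3, gives
$$\|\tilde\Psi-\Psi\|\le\|R-\Sigma\|+C\|\tilde A-\Psi W\|+C\kappa\|S_1-\Omega\|/N.$$
By (F1), the first and last terms are $O_p(\kappa\sqrt{N/T})$. The claim for $\tilde\rho$ follows from (A1). #

The lower bound uses two priors with matching moments, a device of Lepski, O., A. Nemirovski and V. Spokoiny (1999) and Cai, T. T. and M. G. Low (2011).

**Lemma 6:** Let $a>0$ and $0<\pi\le1/2$, let J be a positive integer, and put $\delta=\pi a/(4J)$. There are probability measures $\mu_+$ and $\mu_-$ on $[-a,a]$ with mean zero and equal moments up to order J, such that $\mu_\pm(\{\pm\delta\})\ge1-\pi$.

Proof of Lemma 6: By Bernstein's inequality, a polynomial P of degree at most J satisfies $|P'(x)|\le(2J/a)\sup_{[-a,a]}|P|$ for $|x|\le a/2$. On these polynomials the functional
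$$P\mapsto(1-\pi)\{P(\delta)-P(-\delta)\}$$
therefore has norm at most π. By the Hahn–Banach and Riesz theorems it is represented by a signed measure ζ on $[-a,a]$ of total variation at most π.

We may replace ζ by its odd part, so that its positive and negative parts $\zeta^+$ and $\zeta^-$ are reflections of each other. Let $\mu_+$ consist of mass $1-\pi$ at δ, the measure $\zeta^-$, and the remaining mass at zero. Let $\mu_-$ be its reflection. The moments agree up to order J. The means are both equal and opposite, so they are zero. #

**Lemma 7:** Let $\Omega_0\succeq I/16$, and let U have ones in positions $(i,j)$ and $(j,i)$, $i\ne j$, and zeros elsewhere. Let $\mu_\pm$ be as in Lemma 6 with $a\le1/64$. Draw θ from $\mu_\pm$, and then draw T independent vectors from $N(0,\Omega_0+\theta U)$. The two resulting laws are at total variation distance at most $2^{-J}\exp(1024\,Ta^2)$.

Proof of Lemma 7: Let $\ell_\theta$ be the likelihood ratio relative to $\theta=0$. Let $\phi_1$ and $\phi_2$ be the non-zero eigenvalues of $\Omega_0^{-1/2}U\Omega_0^{-1/2}$, so that $|\phi_l|\le16$. A Gaussian integral gives
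$$E_0(\ell_\theta\ell_{\theta'})=\prod_{l=1}^2(1-\theta\theta'\phi_l^2)^{-T/2}=\sum_{r\ge0}\alpha_r(\theta\theta')^r,\qquad\alpha_r\ge0.$$
Hence
$$E_0\Big\{\int\ell_\theta\,d(\mu_+-\mu_-)\Big\}^2=\sum_{r>J}\alpha_r\Big\{\int\theta^r\,d(\mu_+-\mu_-)\Big\}^2\le4^{1-J}\sum_{r\ge0}\alpha_r(4a^2)^r.$$
The last sum is at most $(1-1024a^2)^{-T}\le\exp(2048\,Ta^2)$. The total variation distance is at most half the square root of the left side. #

**Proof of Theorem 4:**

*Upper bounds.* The estimator zero has error at most κ for Ψ, and at most $C\kappa/N$ for ρ and $\mathcal E$. We may therefore assume $M\le\kappa\sqrt{T\log N}$. Theorem 2 then gives the upper bound in (b).

Take $\omega^2=(\gamma/2)\log N$, so that $e^{\omega^2/2}=N^{\gamma/4}$. Since $\sqrt{\kappa M}\le MN^{-\gamma/2}$, Theorem 3(a) gives (a). In case (c) we have $T\ge N^{1+2\gamma}/\log N\ge N$ and $\kappa\sqrt N\le MN^{-\gamma}$, so Theorem 3(b) applies.

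*Two random models.* For the lower bounds put
$$g=\lfloor\kappa\rfloor,\qquad p=\lfloor N/(kg)\rfloor,\qquad m=\lfloor M/g\rfloor,\qquad J=\lceil8\log N\rceil.$$
For large N we have $p\ge m\ge N^\gamma/2$. Apply Lemma 6 with
$$\pi=\frac m{4p},\qquad a=\frac1{64}\min\Big\{\sqrt{\frac JT},\ \frac Jm\Big\}.$$
Set $h=p\delta=2^{-10}\min\{m/\sqrt{JT},1\}$. Then $gh\ge c\Delta$.

Partition $\{1,\dots,p\}$ into blocks with sizes between $m/8$ and $m/4$, and let P project onto the vectors that are constant on blocks. Let ι be the p-vector of ones. Under hypothesis ±, let Ξ be symmetric with zero diagonal, and with independent entries drawn from $\mu_\pm$ above the diagonal. Define
$$\Omega^\circ=\tfrac14\iota\iota'+\tfrac18(I+P)+\Xi=(\tfrac14\pm\delta)\iota\iota'+\Psi^\circ,\qquad\Psi^\circ=\tfrac18(I+P)+\Xi\mp\delta\iota\iota'.$$
This is a one-factor model for p variables, with loadings $(1/4\pm\delta)^{1/2}$.

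To obtain N variables, copy each of these g times. For each of the other $k-1$ factors add $\lfloor N/k\rfloor$ variables equal to half that factor, and set any remaining variables to zero. Finally, add independent $N(0,1/8)$ noise to all N variables.

*The models are admissible.* The entries of Ξ have mean zero and variance at most $2\pi a^2$. By (F5), with probability at least $1-N^{-3}$,
$$\|\Xi\|\le Ca\sqrt{m\log N}\le Ch(\log N)^{3/2}/\sqrt m=o(h).\tag{A4}$$
The same bound holds if each entry follows either of the two laws, or is set to zero.

Outside the blocks, each entry of $\Psi^\circ$ is non-zero with probability at most π. By the Chernoff bound, $\Psi^\circ$ is m-sparse with probability tending to one, and Ψ is then M-sparse. Under (A4), $\Psi^\circ$ is positive definite with norm at most 3/8. Hence
$$\Psi\succeq I/8,\qquad\sigma^2\le3g/8+1/8\le\kappa.$$
The variances are at most one, and the eigenvalues of $B'B$ are at least $N/(8k)$. So Assumptions 1 to 4 hold with probability tending to one.

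*The targets are separated.* Let $u=\iota/\sqrt p$. Then $Pu=u$, the rank of P is at least two, and $\Psi^\circ=\frac18(I+P)\mp huu'+\Xi$. Under (A4),
$$\lambda_{\max}(\Psi^\circ)=\tfrac14+o(h)\ \text{ under }+,\qquad\lambda_{\max}(\Psi^\circ)=\tfrac14+h+o(h)\ \text{ under }-.$$
The largest eigenvalue of $\Omega^\circ$ is $(p+1)/4+o(h)$. By (F2), its unit eigenvector q can be chosen with $\|q-u\|=o(h)$. Hence $q'\Psi^\circ q=\frac14\mp h+o(h)$.

In the full model $\lambda_{k+1}\le\kappa=o(N)$, so the first k eigenvectors come one from each group of variables. Therefore
$$\sigma^2=g\lambda_{\max}(\Psi^\circ)+\tfrac18,\qquad\mathcal E=\frac{g\,q'\Psi^\circ q+1/8}{g\lambda_{\max}(\Omega^\circ)+1/8}+\mathcal E_0,$$
where $\mathcal E_0$ is non-random and common to both hypotheses. Also $\lambda_k$ equals a common non-random number of order N, multiplied by $1+o(h)$.

With probability tending to one, then, the values of $\sigma^2$ under the two hypotheses lie in fixed intervals at distance at least $cgh$. The same is true of $N\rho$ and of $N\mathcal E$.

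*The hypotheses cannot be distinguished.* The observations are obtained from T draws of $N(0,\Omega^\circ)$ by an operation that is the same under both hypotheses. It is therefore enough to compare the laws of those draws. If $\Omega^\circ$ is not positive definite, set the draws to zero.

Change the laws of the entries of Ξ from $\mu_+$ to $\mu_-$ one at a time. At each step, condition on the other entries, and let $\Omega_0$ be $\Omega^\circ$ with the current entry of Ξ set to zero. By (A4), $\Omega_0\succeq I/16$ except with probability $N^{-3}$. By Lemma 7, the step changes the law of the data by at most
$$N^{-3}+2^{-J}e^{J/4}\le2N^{-3}$$
in total variation. There are fewer than $N^2/2$ steps, so the two laws are within $1/N$ of each other.

Suppose that an estimator were within a third of the separation of its target, with probability at least 2/3 in every admissible model. It would give a test whose two error probabilities sum to at most $2/3+o(1)$. But that sum is at least $1-1/N$. This proves the lower bounds for $\mathcal E$, ρ and $\sigma^2$. The bound for Ψ follows, since an estimate of Ψ gives an equally accurate estimate of its largest eigenvalue. #

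**Proof of Theorem 5:** Write $S_{ab}=T^{-1}\sum_ta_tb_t'$ and $u_t=W'n_t/\sqrt N$, so that $g_t=Hf_t+u_t$. The conditions of Lemma 1 and Theorem 2 hold with probability tending to one, and H and $H^{-1}$ are then bounded. By (F1) and (F2), $\|W-Q_1O\|=O_p(T^{-1/2})$.

For $z=f$ or $z=v$, computing second moments gives $\|S_{nz}\|_F=O_p(\sqrt{N/T})$ and $\|Q_1'S_{nz}\|=O_p(\sigma/\sqrt T)$. Since $\sigma^2\le M=o(N)$,
$$S_{uz}=O_p\big(\sigma/\sqrt{NT}+1/T\big)=o_p(T^{-1/2}).$$
Likewise $\|S_{nn}-\Psi\|_F=O_p(N/\sqrt T)$ and $\|Q_1'(S_{nn}-\Psi)Q_1\|=O_p(\sigma^2/\sqrt T)$. Hence
$$S_{uu}-W'\Psi W/N=o_p(T^{-1/2}).$$
By Theorem 2, $\|\hat\Psi-\Psi\|/N=O_p\{M\sqrt{\log N}/(N\sqrt T)\}=o_p(T^{-1/2})$. Combining these,
$$S_{gg}-W'\hat\Psi W/N=HS_{ff}H'+o_p(T^{-1/2}),\qquad S_{gy}=HS_{fy}+o_p(T^{-1/2}).$$
It follows that $H'\hat\beta=S_{ff}^{-1}S_{fy}+o_p(T^{-1/2})$. The central limit theorem for least squares gives the limiting distribution. #
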